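# On the Optimal Constant between Kolmogorov Widths and Worst-Case Kernel Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kolmogorov $n$-widths $w_K(n)$ of a kernel bound the eigenvalues of its integral operator under every input distribution. Let $\Lambda_K(n)$ be the supremum of the $n$th eigenvalue over all distributions. Takhanov (2026) proved that the upper limit of $n\Lambda_K(n)/w_K(n)^2$ is at least $1/e$. We ask how far this constant can be raised. When the Minkowski dimension $d_\varrho$ is finite and $w_K(n)\asymp w_K(2n)$, we prove that even the lower limit is at least
$$c_*=\inf_{0<h<\pi}\ \sup_{0<\psi<\pi}\frac{h\psi(\cot h+\cot\psi)}{\pi-h}\approx0.5427 .$$
We construct kernels of every positive effective dimension $d_K$ showing that $c_*$ is optimal. For the upper limit, the optimal constant is $2/d_K$ when $0<d_K\le2$, and no constant valid in all dimensions reaches $4/5$. The lower bounds and the examples come from one potential function, which counts eigenvalues in the interior of a spectrum. We also show that Ismagilov's lower bound on the widths, optimized over distributions, is asymptotically exact.

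## 1 Introduction

Risk bounds for kernel methods are usually stated through the eigenvalues of an integral operator, and these depend on an unknown input distribution. The Kolmogorov $n$-widths depend only on the kernel and the domain. Takhanov (2026, Theorem 3) connected the two by the inequalities
$$\Lambda_K(2n)\le\frac{w_K(n)^2}{n},\qquad \limsup_{n\to\infty}\frac{n\Lambda_K(n)}{w_K(n)^2}\ge\frac1e. \tag{1}$$
The first gives a distribution-free excess risk bound for kernel ridge regression. The second shows that, when $w_K(n)\asymp w_K(2n)$, the first cannot be improved by more than a constant factor.

The number $1/e$ comes from a determinant estimate, and one might expect the truth to be $1$. Indeed, an infinite orthonormal system has all widths equal to $1$ and worst-case $n$th eigenvalue $1/n$. We show that neither value is right. For domains of finite Minkowski dimension with $w_K(n)\asymp w_K(2n)$, the best constant valid for all large $n$ is $c_*\approx0.5427$.

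The extremal kernels are built from clouds of Gaussian vectors. No reweighting of such a cloud has a flat spectrum at the critical index, and $c_*$ measures the resulting loss. The lower bound says that no kernel loses more.

The paper is *organized* in three steps. Section 2 shows that the widths are asymptotically equal to the largest possible eigenvalue tails. Section 3 states the main theorems and proves their lower bounds by converting a large tail into a large eigenvalue. Section 4 gives the extremal kernels. The longer proofs are in the Supplementary Materials.

**Related work.** The factor $e$ is familiar in the theory of widths. Pukhov (1979) compared Kolmogorov and Bernstein widths in Hilbert space with the factor $\sqrt{e(n+1)}$. M. Ullrich (2026) extended this to all $s$-numbers of operators from or into a Hilbert space by a maximal-determinant argument. Applied to our problem, that argument again gives $1/e$ (Remark 1). Neumayer and T. Ullrich (2026) used maximal determinants to compare $w_K$ sharply with sampling widths. Janz et al. (2026) studied the rates of the effective dimension maximized over designs.

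Selecting vectors whose Gram matrix has a large least eigenvalue is the subject of restricted invertibility (Bourgain and Tzafriri, 1987; Spielman and Srivastava, 2012; Naor and Youssef, 2017). The closest work is Marcus et al. (2017). They compare each eigenvalue of a suitable subsample with a root of an expected characteristic polynomial, estimate the least nonzero root, and note that Gaussian vectors make the estimate tight. Least eigenvalues do not suffice here. For an isotropic cloud in dimension $4n$, their bound for $n$ points gives the ratio $1/3$, as does the original distribution. We therefore move the barrier method of Batson et al. (2012) off the real axis. The idea of replacing the vectors not yet chosen by a multiple of their covariance comes from the conditional polynomials of Marcus et al.

Section 2 uses the standard semidefinite relaxation of the width of $N$ points. Varadarajan et al. (2007) round it with a loss of $O(\sqrt{\log N})$ in the radius. Tantipongpipat et al. (2019) round it with $O(\sqrt N)$ extra dimensions. We need a rounding that loses little in both respects.

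**Notations.** Throughout, $\Omega$ is a compact subset of a Euclidean space and $K$ is a continuous positive semidefinite kernel on it. Its RKHS is $\mathcal H_K$, and $k_x=K(x,\cdot)$. Let $\mathcal N(\delta)$ be the covering number of $\Omega$ in the pseudometric $\varrho(x,y)=\|k_x-k_y\|$. Put
$$w_K(n)=\inf_{\dim L\le n}\sup_{x\in\Omega}\operatorname{dist}(k_x,L),\qquad d_K=\limsup_{n\to\infty}\frac{\log n}{\log(1/w_K(n))},\qquad d_\varrho=\limsup_{\delta\to0}\frac{\log\mathcal N(\delta)}{\log(1/\delta)}.$$
One always has $d_K\le d_\varrho$ (Takhanov, 2026, Theorem 1).

For a probability measure $\mu$ on $\Omega$, let $\lambda_1(\mu)\ge\lambda_2(\mu)\ge\cdots$ be the eigenvalues of $C_\mu=\int k_x\otimes k_x\,d\mu$. The nonzero ones are those of the integral operator on $L_2(\mu)$. Put
$$\Lambda_K(n)=\sup_\mu\lambda_n(\mu),\qquad \Gamma_K(n)=\frac{n\Lambda_K(n)}{w_K(n)^2},\qquad n_K(\lambda)=\#\{n:\Lambda_K(n)>\lambda\}.$$
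Thus $n_K(\lambda)$ is the largest number of eigenvalues above $\lambda$ that a distribution can have. We write $f\asymp g$ if $f/g$ stays between positive constants, and $f\sim g$ if $f/g\to1$.

## 2 Widths and eigenvalue tails

Define
$$v_K(n)^2=\sup_\mu\sum_{i>n}\lambda_i(\mu).$$
Averaging the squared distance to a subspace gives Ismagilov's (1968) bound $v_K(n)\le w_K(n)$. The two sides can be far apart. For the unit ball of $\mathbb R^{n+1}$ with the linear kernel, $w_K(n)^2=1$ while $v_K(n)^2=1/(n+1)$. We show that the gap closes when covering numbers grow polynomially.

**Definition 1.** The pair $(K,\Omega)$ is *regular* if $d_\varrho<\infty$, all widths are positive, and $w_K(n)\asymp w_K(2n)$.

Examples include the Laplace kernel and the ReLU neural tangent kernel on a sphere (Takhanov, 2026, Table 1).

**Theorem 1.** *If $(K,\Omega)$ is regular, then $v_K(n)\sim w_K(n)$.*

The main tool is the following lemma, proved in Appendix A.

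**Lemma 1.** *For each $\varepsilon\in(0,1/8)$ there is $C_\varepsilon$ such that, for all $\delta>0$ and $m\ge n/(1-\varepsilon)+C_\varepsilon\log(2\mathcal N(\delta))$,*
$$w_K(m)\le\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}\;v_K(n)+\delta .$$

Suppose $d_\varrho<\infty$, and fix $p>0$ and $\varepsilon\in(0,1/8)$. If $w_K(m)\ge m^{-p}$, the choice $\delta=w_K(m)/m$ has $\log\mathcal N(\delta)=O(\log m)$. Hence
$$v_K(\lfloor(1-2\varepsilon)m\rfloor)^2\ge(1-3\varepsilon)\,w_K(m)^2\quad\text{for all large $m$ with }w_K(m)\ge m^{-p}. \tag{2}$$
We will also use the immediate inequality
$$v_K(n)^2\le v_K(m)^2+(m-n)\Lambda_K(n),\qquad 1\le n\le m. \tag{3}$$

*Proof of Theorem 1.* Regularity gives $w_K(m)\ge m^{-p}$ for some $p$ and all large $m$. Let $n=\lfloor(1-2\varepsilon)m\rfloor$. By the first inequality in (1) and regularity,
$$\Lambda_K(n)\le\Lambda_K(2\lfloor m/4\rfloor)\le Cw_K(m)^2/m,$$
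with $C$ independent of $\varepsilon$. Now (2) and (3) give $v_K(m)^2\ge(1-3\varepsilon-3C\varepsilon)w_K(m)^2$ for large $m$. Let $\varepsilon\to0$. ∎

## 3 $n$-widths and worst-case eigenvalues

Put
$$H(h,\psi)=\frac{h\psi(\cot h+\cot\psi)}{\pi-h},\qquad c_*=\inf_{0<h<\pi}\sup_{0<\psi<\pi}H(h,\psi).$$
Numerically $c_*\approx0.5427$, attained near $h=0.60$, $\psi=1.51$. We prove $1/2\le c_*<6/11$ in Lemma 2 and use no further digits. Our main result is the following.

**Theorem 2.**

1. *If $(K,\Omega)$ is regular, then $\liminf_{n\to\infty}\Gamma_K(n)\ge c_*$.*
2. *For every $d\in(0,\infty)$ and $c>c_*$ there is a regular pair with $d_K=d_\varrho=d$, $w_K(n)\asymp n^{-1/d}$ and $\liminf_{n\to\infty}\Gamma_K(n)<c$.*

For the upper limit, the doubling condition is not needed.

**Theorem 3.**

1. *If $0<d_K\le d_\varrho<\infty$, then $\limsup_{n\to\infty}\Gamma_K(n)\ge\max\{c_*,\,2/d_K\}$.*
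2. *For every $d\in(0,\infty)$ there is a regular pair with $d_K=d_\varrho=d$ and*
$$\limsup_{n\to\infty}\Gamma_K(n)\le\gamma(d):=\frac2d\,\sup_{0<\psi<\pi}\frac{\psi}{\sin\psi}\left(\frac{\sin(\beta(\pi-\psi))}{\sin(\beta\pi)}\right)^{1/\beta},\qquad\beta=\frac d{d+2}.$$
*Moreover, $\gamma(d)=2/d$ for $d\le2$, and $\gamma(4)<4/5$.*

**Remark 1.** The determinant argument behind the results of Pukhov and Ullrich gives $\Gamma_K(n)\ge1/e$ whenever $w_K(n)>0$. Let $\mu$ maximize $\lambda_1\cdots\lambda_n$, let $V$ be spanned by its first $n-1$ eigenvectors, and choose $x$ with $\operatorname{dist}(k_x,V)\ge w_K(n)$. Compress the operator of $(1-\frac1n)\mu+\frac1n\delta_x$ to $V+\mathbb Rk_x$. Its determinant is at least $\lambda_1\cdots\lambda_{n-1}w_K(n)^2/(en)$, so maximality gives the claim.

The lower bounds rest on an inequality that shows how much can be gained by changing a given distribution. For $z\ne0$ with $\operatorname{Im}z\le0$, write $\vartheta(z)=-\arg z\in[0,\pi]$. For $0<\psi<\pi$ and $u\ge0$, define
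$$a(\psi)=\psi\cot\psi+\mathrm i\psi=\frac{\psi}{\sin\psi}e^{\mathrm i\psi},\qquad g_\psi(u)=\frac1\pi\vartheta\big(1-u\,a(\psi)\big).$$
Then
$$g_\psi'(u)=\frac{\psi}{\pi|1-ua(\psi)|^2},\qquad 0\le g_\psi(u)\le\min\{1,2u\}. \tag{4}$$
The last bound holds because $\operatorname{Re}(1-ua)\ge1/2$ for $u\le1/2$. Since $\cot(\pi g_\psi(\tau))=\frac1{\tau\psi}-\cot\psi$, for $\tau>0$ and $0<h<\pi$ we have
$$g_\psi(\tau)\ge\frac h\pi\iff H(h,\psi)\ge\frac{h}{\tau(\pi-h)}. \tag{5}$$
For a finite or summable nonnegative sequence $u$, put
$$F(u)=\sup_{0<\psi<\pi}\sum_jg_\psi(u_j).$$
As $\psi\to0$, $g_\psi$ tends to a step function with its jump at $1$, which counts the large terms. Positive $\psi$ also gives credit to the small terms.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. For any pair $(K,\Omega)$, let $\sigma=(\lambda_j(\mu))_j$ be the spectrum of a probability measure $\mu$. Then for all $\lambda>0$ and $\varepsilon\in(0,1)$,*
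$$n_K((1-\varepsilon)\lambda)\ge F(\sigma/\lambda)-C_0\log\Big(2+\frac{\|K\|_\infty}{\varepsilon\lambda}\Big).$$

The next lemma connects $F$ with $c_*$. Both statements are proved in Appendix B.

**Lemma 2.** *We have $1/2\le c_*<6/11$. For every $\tau>0$ there is $\psi\in(0,\pi)$ such that*
$$g_\psi(u)\ge\frac{c_*}{1+c_*\tau}\min\{u,\tau\}\qquad\text{for all }u\ge0 .$$

*Proof of the first part of Theorem 2.* We first work under the hypotheses of (2) alone. Let $m$ be large with $w_K(m)\ge m^{-p}$, and let $r=\lfloor(1-2\varepsilon)m\rfloor$. By (2), some measure has a spectrum $\sigma$ with
$$T:=\sum_{j>r}\sigma_j\ge(1-4\varepsilon)w_K(m)^2 .$$
Put $\lambda=c_*T/r$ and $\tau=\sigma_{r+1}/\lambda$. Lemma 2 gives
$$F(\sigma/\lambda)\ge\frac{c_*}{1+c_*\tau}\Big(r\tau+\frac T\lambda\Big)=r .$$
By Theorem 4, $n_K((1-\varepsilon)\lambda)\ge r-O(\log m)\ge(1-3\varepsilon)m$. Therefore
$$m\,\Lambda_K(\lceil(1-3\varepsilon)m\rceil)\ge(1-5\varepsilon)\,c_*\,w_K(m)^2 . \tag{6}$$

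For a regular pair, (6) holds for all large $m$. Given a large $n$, take $m=\lceil n/(1-3\varepsilon)\rceil$. Combining (6), $w_K\ge v_K$ and (3) yields
$$(2m-n)\Lambda_K(n)\ge(1-5\varepsilon)\,c_*\,v_K(n)^2 .$$
Apply Theorem 1 and let $\varepsilon\to0$. ∎

*Proof of the first part of Theorem 3.* We use the classical device of Pólya peaks. Fix $0<q<2/d_K<p$. Then $w_K(i)^2i^q\to0$, while $w_K(i)^2i^p$ is unbounded. For $R\ge1$, let $m$ maximize $w_K(i)^2\min\{(i/R)^p,(i/R)^q\}$ over $i\ge1$. Maximality gives
$$w_K(i)^2\le w_K(m)^2\max\{(m/i)^p,(m/i)^q\}\qquad(i\ge1). \tag{7}$$
It also gives $w_K(m)^2m^p\ge\max_{i\le R}w_K(i)^2i^p$, which tends to infinity with $R$. Thus $m\to\infty$, and (2) and (6) apply to these $m$.

For $n=\lceil(1-3\varepsilon)m\rceil$, (6) and (7) give $\Gamma_K(n)\ge(1-5\varepsilon)(1-3\varepsilon)^{1+p}c_*$. So the upper limit is at least $c_*$.

Now suppose $\Gamma_K(i)\le c$ for all large $i$. By (2) and (7),
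$$(1-3\varepsilon)w_K(m)^2\le\sum_{i>(1-2\varepsilon)m}\Lambda_K(i)\le c\,w_K(m)^2\Big(\frac{3\varepsilon}{(1-2\varepsilon)^{1+p}}+\frac1q\Big).$$
Letting $\varepsilon\to0$ and $q\to2/d_K$ gives $c\ge2/d_K$. ∎

## 4 Extremal kernels

The functional $F$ in Theorem 4 cannot be improved, because Gaussian clouds satisfy the reverse inequality under all choices of weights at once.

**Lemma 3.** *Fix $\kappa\ge1$ and $\varepsilon\in(0,1)$, and let $M\ge M_0(\kappa,\varepsilon)$. Let $u\in[1/\kappa,\kappa]^M$ and $N\le M^2$. Let $x_1,\dots,x_N$ be independent centered Gaussian vectors with covariance $\operatorname{diag}(u)$. With probability at least $1-M^{-2}$, every matrix $\sum_ip_ix_ix_i^\top$ with $p_i\ge0$ and $\sum_ip_i\le1$ has at most $F((1+\varepsilon)u)+\varepsilon M$ eigenvalues above $1$.*

Clouds at different scales can be joined into one compact set, provided each cloud fades out slowly along the coordinates. This gives the next theorem. Both statements are proved in Appendix C.

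**Theorem 5.** *Let $s>0$, and let $\sigma_j\asymp j^{-1-s}$ be positive and nonincreasing. There is a regular pair, with $\Omega\subset[0,1]$ and $d_K=d_\varrho=2/s$, such that $w_K(n)^2\sim\sum_{j>n}\sigma_j$ and, for every $\varepsilon>0$ and all sufficiently small $\lambda$,*
$$n_K(\lambda)\le F\big((1+\varepsilon)\sigma/\lambda\big)+\varepsilon\lambda^{-1/(1+s)} .$$

It remains to choose $\sigma$. In both proofs below, $s=2/d$.

*Proof of the second part of Theorem 2.* Choose $c'\in(c_*,c)$ and $h$ with $\sup_\psi H(h,\psi)<c'$. Put $\tau=h/(c'(\pi-h))$. By (5), $g_\psi(\tau)<h/\pi$ for every $\psi$.

For a large integer $Q$, apply Theorem 5 to the staircase
$$\sigma_j=Q^{-(1+s)\lceil\log_Qj\rceil}.$$
Let $\varepsilon=1/Q$, $M=Q^l$ with $l$ large, and $\lambda=(1+\varepsilon)\sigma_M/\tau$. We bound $F(\tau\sigma/\sigma_M)$ in three ranges, using (4):

- the indices $j\le M/Q$ contribute at most $M/Q$;
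- the indices $M/Q<j\le M$ contribute at most $Mh/\pi$;
- the indices $j>M$ contribute at most $2\tau M/(Q^s-1)$.

Hence $n_K(\lambda)\le(h/\pi+\delta_Q)M$, where $\delta_Q\to0$ as $Q\to\infty$. For $n=\lfloor(h/\pi+\delta_Q)M\rfloor+1$ we get $\Lambda_K(n)\le\lambda$, while $w_K(n)^2\ge(1-o(1))(M-n)\sigma_M$. Letting $l\to\infty$,
$$\liminf_{n\to\infty}\Gamma_K(n)\le\frac{1+1/Q}{\tau}\cdot\frac{h/\pi+\delta_Q}{1-h/\pi-\delta_Q}.$$
The right side tends to $c'<c$ as $Q\to\infty$. ∎

*Proof of the second part of Theorem 3.* Take $\sigma_j=j^{-1-s}$, so that $w_K(n)^2\sim n^{-s}/s$ and $\beta=1/(1+s)$. Since $g_\psi$ is increasing,
$$\sum_jg_\psi(\sigma_j/\lambda)\le\int_0^\infty g_\psi(x^{-1/\beta}/\lambda)\,dx=\lambda^{-\beta}\int_0^\infty g_\psi'(u)u^{-\beta}\,du .$$
We have $g_\psi'(u)=-\frac1\pi\operatorname{Im}\frac1{u+z}$ with $z=-1/a(\psi)$. Also $\int_0^\infty\frac{u^{-\beta}}{u+z}du=\frac{\pi z^{-\beta}}{\sin(\beta\pi)}$. So the last integral in the display equals
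$$\Big(\frac\psi{\sin\psi}\Big)^\beta\,\frac{\sin(\beta(\pi-\psi))}{\sin(\beta\pi)} .$$
Let $I$ be its supremum over $\psi$. Theorem 5 gives $n_K(\lambda)\le(I+o(1))\lambda^{-\beta}$, that is, $\Lambda_K(n)\le(I^{1/\beta}+o(1))n^{-1-s}$. Therefore $\limsup\Gamma_K(n)\le sI^{1/\beta}=\gamma(d)$. The stated values of $\gamma$ are verified in Appendix C.3. ∎

## 5 Conclusions and future research

For regular pairs, the squared width is asymptotically the worst-case eigenvalue tail. The worst-case $n$th eigenvalue is at least $(c_*-o(1))w_K(n)^2/n$, and no larger constant works, even among kernels with prescribed $d_K=d_\varrho$.

We leave two constants undetermined. For $d_K>2$, the optimal constant for the upper limit is only located between $\max\{c_*,2/d_K\}$ and $\gamma(d_K)$. If regularity is dropped, the optimal constant for the lower limit lies between $1/e$ and $c_*$. Our argument does not cover that case, because the widths can then exceed every eigenvalue tail by a large factor.

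# Supplementary Materials

## A Proof for Section 2

We use the following consequence of Dasgupta and Gupta (2003, Lemma 2.2). If $P$ projects onto a uniformly random $r$-dimensional subspace of $\mathbb R^D$, $f\in\mathbb R^D$ and $0<\varepsilon<1$, then
$$\mathbb P\big[\|Pf\|^2>(1+\varepsilon)\tfrac rD\|f\|^2\big]\le e^{-r\varepsilon^2/8}.$$

*Proof of Lemma 1.* Let $f_1,\dots,f_N$ be the kernel sections at a $\delta$-net, with $N=\mathcal N(\delta)$, and let $V$ be their span. Consider operators $B$ on $V$ with $0\preceq B\preceq I$ and $\operatorname{tr}(I-B)\le n$. For a probability vector $p$, Ky Fan's principle gives
$$\min_B\sum_jp_j\langle f_j,Bf_j\rangle=\sum_{i>n}\lambda_i(p)\le v_K(n)^2 .$$
By the minimax theorem, a single $B$ satisfies $\langle f_j,Bf_j\rangle\le v_K(n)^2$ for all $j$.

Put $q=1-\varepsilon$, and let $l_0$ be the least integer with $q^{l_0}\le\varepsilon$. For $0\le l<l_0$, let $V_l$ be the spectral subspace of $B$ for $(q^{l+1},q^l]$. Let $V_\infty$ be the one for $[0,q^{l_0}]$. Put $r_l=\lfloor q^l\dim V_l\rfloor$ and $r_*=8\varepsilon^{-2}\log(2N)$.

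If $r_l>r_*$, a union bound gives a subspace $U_l\subseteq V_l$ of dimension $r_l$ with
$$\|P_{U_l}f_j\|^2\le(1+\varepsilon)q^l\|P_{V_l}f_j\|^2\qquad\text{for all }j.$$
Otherwise take $U_l=\{0\}$. Let $L$ be the orthogonal complement of $\bigoplus_lU_l$ in $V$. Then
$$\operatorname{dist}(f_j,L)^2\le\frac{1+\varepsilon}{q}\langle f_j,Bf_j\rangle\le\frac{1+\varepsilon}{1-\varepsilon}v_K(n)^2 .$$
Since $n\ge\operatorname{tr}(I-B)\ge q\dim V_\infty+\sum_l(1-q^l)\dim V_l$, we have $\dim L\le n/q+l_0(r_*+1)$. Passing from the net to $\Omega$ adds at most $\delta$ to the distance. ∎

## B Proofs for Section 3

### B.1 The potential

Let $A$ be a real symmetric matrix with eigenvalues $\alpha_j$, and let $\operatorname{Im}\zeta>0$. Define
$$\Phi(A,\zeta)=\sum_j\vartheta(\alpha_j-\zeta),\qquad r_j=\frac1{\alpha_j-\zeta},\qquad b(A,\zeta)=\sum_jr_j .$$
The number $\Phi/\pi$ is a smoothed count of the eigenvalues below $\operatorname{Re}\zeta$. For fixed $A$ we have $d\Phi=\operatorname{Im}(b\,d\zeta)$. For $\operatorname{Im}\zeta'>0$, with $\arg$ denoting the principal value,
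$$\Phi(A,\zeta')=\Phi(A,\zeta)-\sum_j\arg\big(1+(\zeta-\zeta')r_j\big),\qquad\sum_j|r_j|^2=\frac{\operatorname{Im}b}{\operatorname{Im}\zeta}. \tag{8}$$
The matrix determinant lemma and continuity in $t\ge0$ give
$$\Phi(A-t\xi\xi^\top,\zeta)=\Phi(A,\zeta)+\vartheta\big(1-t\,\xi^\top(A-\zeta)^{-1}\xi\big). \tag{9}$$
For nonzero $z,z'$ in the closed lower half-plane,
$$|\vartheta(z)-\vartheta(z')|\le\pi|z-z'|/|z'| . \tag{10}$$
Indeed, if $|z-z'|<|z'|$ the angle is at most $\arcsin(|z-z'|/|z'|)$, and otherwise it is at most $\pi$.

Put $D(\psi)=\psi/\sin^2\psi-\cot\psi$. Then $D'=2(1-\psi\cot\psi)/\sin^2\psi$, so $D$ increases from $0$ to $\infty$ on $(0,\pi)$. Direct computation gives
$$a'(\psi)=-D(\psi)+\mathrm i,\qquad1-\frac1{a(\psi)}=\frac{\sin^2\psi}{\psi}\big(D(\psi)+\mathrm i\big). \tag{11}$$
The next lemma explains the choice of the curve $a$.

**Lemma 4.** *Let $0<\psi<\pi$ and $a=a(\psi)$. Suppose $\operatorname{Im}b>0$ and $\operatorname{Im}(b\,a'(\psi))=0$. Then $b=(1-1/a)/t_0$ for some $t_0>0$, and*
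$$\vartheta(1-tb)\le t\operatorname{Im}(ab)\qquad\text{for all }t\ge0 .$$
*At $t=t_0$, both sides equal $\psi$.*

*Proof.* The form of $b$ follows from (11). With $u=t/t_0$, the left side minus the right side is
$$f(u)=\vartheta(1-u(1-1/a))-u\psi.$$
We have $f(0)=f(1)=0$ and
$$f'(u)=\psi\Big(\frac{1}{|a|^2\,|1-u(1-1/a)|^2}-1\Big).$$
So $f'$ has the sign of a concave quadratic polynomial. One zero is $u=1$, and by Rolle's theorem the other lies in $(0,1)$. Thus $f$ decreases from $0$, increases back to $0$ at $u=1$, and then decreases. ∎

Theorem 4 uses the equality case of this lemma, and Lemma 3 uses the inequality.

### B.2 Proof of Theorem 4

Rescale $K$ so that $\lambda=1$, and put $n_*=n_K(1-\varepsilon)$. We may assume $\sigma_1>0$. Fix $\psi_0\in(0,\pi)$. Choose $M$ with $\sigma_M>0$ and $\sum_{j>M}g_{\psi_0}(\sigma_j)\le1$, and put $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_M)$.

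Let $e_j$ be the orthonormal eigenvectors of $C_\mu$ and $\xi(x)=(\langle k_x,e_j\rangle/\sqrt{\sigma_j})_{j\le M}$. Then $\int\xi\xi^\top d\mu=I$. For a nonnegative measure $\nu$ of mass at most $1$, put
$$A_\nu=\Sigma^{-1}-\int\xi\xi^\top d\nu,\qquad m=1-\nu(\Omega).$$
Let $y_0=\varepsilon/\operatorname{tr}\Sigma$. Our aim is to bound
$$\Phi_0:=\Phi(\Sigma^{-1},a(\psi_0))=\pi\sum_{j\le M}g_{\psi_0}(\sigma_j).$$

**Step 1: the potential near the real axis.** We claim that
$$\Phi(A_\nu,\zeta)\le\pi n_*+\operatorname{Im}\zeta/y_0\qquad\text{whenever }\operatorname{Re}\zeta\le m. \tag{12}$$
We have $A_\nu-mI=\Sigma^{-1/2}(I-W)\Sigma^{-1/2}$, where $W$ is a compression of $C_{\nu+m\mu}$. Since $\nu+m\mu$ is a probability measure, $W$ has at most $n_*$ eigenvalues above $1-\varepsilon$. Hence $A_\nu-\operatorname{Re}\zeta\succeq\varepsilon\Sigma^{-1}-B$, with $B$ of rank at most $n_*$.

The $(n_*+j)$th smallest eigenvalue of $A_\nu-\operatorname{Re}\zeta$ is therefore at least $\varepsilon/\sigma_j$. It contributes at most $\sigma_j\operatorname{Im}\zeta/\varepsilon$ to $\Phi$. The first $n_*$ eigenvalues contribute at most $\pi$ each. This proves (12).

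Note that $\operatorname{Re}a(\psi)\le1$. If $\psi_0\le y_0$, then (12) already gives $\Phi_0\le\pi n_*+1$. Assume from now on that $\psi_0>y_0$.

**Step 2: an extremal problem.** Maximize
$$\Phi(A_\nu,m\,a(\psi))-8\log m$$
over $\nu$ and $\psi\le\pi$, subject to $m\psi\ge y_0$. We set $\Phi=0$ at $\psi=\pi$. This extension is continuous, because $m\ge y_0/\pi$, the matrices $A_\nu$ are bounded, and $\operatorname{Re}a(\psi)\to-\infty$ as $\psi\to\pi$. The admissible triples $(A_\nu,m,\psi)$ form a compact set, so a maximizer exists.

Fix a maximizer, and write $\Phi$ for its potential, $A=A_\nu$ and $y=m\psi$. Comparison with $(\nu,\psi)=(0,\psi_0)$ gives
$$\Phi_0\le\Phi+8\log(\pi/y_0). \tag{13}$$
We will show that $\Phi\le\pi n_*+52$. If $y\le2y_0$, this follows from (12), or is trivial when $\psi=\pi$.

Let $y>2y_0$. Then $\psi<\pi$, since the potential is positive for smaller angles. So the derivative in $\psi$ vanishes. Write $a=a(\psi)$, $\zeta=ma$ and $b=b(A,\zeta)$. By Lemma 4 and (8), there is $t>0$ with
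$$1-tb=\frac1a,\qquad\sum_j|r_j|^2=\frac1{|a|^2tm}. \tag{14}$$

**Step 3: maximality forces $t>m/4$.** Suppose $t\le m/4$. Put $\zeta'=(m-t)a$ and $z_j=ta\,r_j$. By (14),
$$\sum_j|z_j|^2=t/m\le1/4,\qquad \operatorname{Im}\sum_jz_j=\psi.$$
Since $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$, (8) gives
$$\Phi(A,\zeta')\ge\Phi-\psi-t/m .$$
Let $b'=b(A,\zeta')$. Then $|ta(b'-b)|=|\sum_jz_j^2/(1+z_j)|\le2t/m$. By (10) and (14),
$$\theta:=\vartheta(1-tb')\ge\psi-2\pi t/m .$$

The function $Z(x)=1-t\,\xi(x)^\top(A-\zeta')^{-1}\xi(x)$ has $\mu$-mean $1-tb'$. So $\operatorname{Im}(e^{\mathrm i\theta}Z(x))$ has mean zero and is nonpositive at some $x$. Since $\theta\in(0,\pi)$, this means $\vartheta(Z(x))\ge\theta$.

The pair $(\nu+t\delta_x,\psi)$ is admissible. By (9), its potential is at least $\Phi-(1+2\pi)t/m$. Meanwhile the term $-8\log m$ has grown by at least $8t/m$. This contradicts maximality.

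**Step 4: descent to the real axis.** Put $\zeta'=\zeta-\mathrm i(y-y_0)$ and $z_j=\mathrm i(y-y_0)r_j$, so that $|z_j|<1$. From (14), $t>m/4$ and $|a|\ge1$,
$$\sum_j|z_j|^2\le\frac{m\sin^2\psi}{t}\le4,\qquad\Big|\sum_jz_j\Big|\le y|b|\le8\pi .$$
For $|z|<1$ we have $|\arg(1+z)-\operatorname{Im}z|\le2\pi|z|^2$. For $|z|\le1/2$ this follows from the estimate used in Step 3, and otherwise the left side is at most $\pi/2$. Now (8) and (12) give
$$\Phi\le\Phi(A,\zeta')+16\pi\le\pi n_*+52 .$$

Insert this into (13), use $\operatorname{tr}\Sigma\le\|K\|_\infty$, and take the supremum over $\psi_0$. ∎

### B.3 Proof of Lemma 2

The derivative of $H(h,\psi)$ in $\psi$ has the sign of $\cot h-D(\psi)$. So $H(h,\cdot)$ is maximal at the unique $\psi^*$ with $D(\psi^*)=\cot h$.

**Bounds on $c_*$.** For $h=\arctan(2/\pi)=0.5669\ldots$ we have $\psi^*=\pi/2$. Hence
$$c_*\le\frac{\pi^2h}{4(\pi-h)}=0.5432\ldots<\frac6{11}.$$
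For the lower bound, use $\psi=\pi/2$ on $(0,\pi/4]$ and $\psi=\pi/4$ on $[\pi/4,\pi/2]$. In each case $h\psi(\cot h+\cot\psi)$ is concave in $h$ and is at least $(\pi-h)/2$ at both endpoints. For $h\ge\pi/2$, letting $\psi\to0$ gives $h/(\pi-h)\ge1$. Thus $c_*\ge1/2$.

**Reduction.** By (4), $g_\psi'$ first increases and then decreases, where the first part may be empty. The same then holds for $g_\psi(u)/u$. Its infimum over $(0,\tau]$ is therefore $\min\{\psi/\pi,\,g_\psi(\tau)/\tau\}$.

Put $h=\pi c_*\tau/(1+c_*\tau)$ and $\psi_h=\frac6{11}(\pi-h)$. Then
$$\frac{h}{\tau(\pi-h)}=c_*,\qquad \frac{\psi_h}\pi\ge\frac{c_*}{1+c_*\tau}.$$
By (5) and monotonicity of $g_\psi$, it suffices to find $\psi\ge\psi_h$ with $H(h,\psi)\ge c_*$. We use the following values at $h=0.7$:
$$\cot h=1.1872\ldots,\qquad\psi_h=1.3317\ldots,\qquad\cot\psi_h=0.2436\ldots,\qquad D(\psi_h)=1.167\ldots$$

**Case $h\le0.7$.** Here $\psi_h\in[1.33,1.72]$, and $D'<3$ on that interval. The derivative of $\cot h-D(\psi_h)$ in $h$ is then less than $-h^{-2}+18/11<0$. The function is positive at $0.7$, hence on all of $(0,0.7]$. So $\psi^*\ge\psi_h$, and $H(h,\psi^*)\ge c_*$ by definition.

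**Case $h\ge0.7$.** We show that $H(h,\psi_h)\ge6/11$. This is equivalent to $\cot\psi_h\ge\ell(h)$, where $\ell(h)=1/h-\cot h$. The function $\ell$ is convex on $(0,\pi)$, because its Taylor coefficients are nonnegative.

On $[0.7,\pi/2]$ we have $\cot\psi_h\ge0.243+\frac6{11}(h-0.7)$. This line exceeds $\ell(0.7)=0.2413\ldots$ and $\ell(\pi/2)=2/\pi$ at the respective endpoints, so it exceeds $\ell$ throughout.

For $h\ge\pi/2$, put $r=\pi-h$. By concavity of the sine,
$$\cot\psi_h+\cot h=\frac{\sin(5r/11)}{\sin(6r/11)\sin r}\ge\frac56>\frac1h .\qquad∎$$

## C Proofs for Section 4

We use three standard Gaussian estimates. For the first two, see Davidson and Szarek (2001). The third is Bernstein's inequality.

- **(G1)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $u$ with probability at most $e^{-u^2/(2L^2)}$.
- **(G2)** For $N\ge M$, the least singular value of a standard Gaussian $N\times M$ matrix is at least $\sqrt N-\sqrt M-u$ with probability at least $1-e^{-u^2/2}$.
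- **(G3)** Let $\xi_j$ be independent standard Gaussians and $\sigma_1,\dots,\sigma_M>0$. Then $\sum\sigma_j\xi_j^2\le(1+\varepsilon)\sum\sigma_j$ with probability at least $1-e^{-cM}$, where $c>0$ depends only on $\varepsilon$ and a bound on $\max\sigma_j/\min\sigma_j$.

### C.1 Proof of Lemma 3

Let $\delta=\varepsilon/5$ and $W_p=\sum_ip_ix_ix_i^\top$. We show that, with the stated probability, every $W_p$ has at most $F((1+2\delta)u)+3\delta M$ eigenvalues above $1+\delta$. Applying this to $(1+\delta)u$ proves the lemma. Constants below depend only on $\delta$ and $\kappa$. Write $\Sigma=\operatorname{diag}(u)$ and $x_i=\Sigma^{1/2}\xi_i$, and extend $a$ smoothly by $a(0)=1$.

Choose $\psi_0\in(\pi/2,\pi)$ with $\rho:=\delta\psi_0|\cot\psi_0|\ge30/\delta$. Every $\zeta$ in the upper half-plane equals $m'a(\arg\zeta)$ with $m'=|\zeta|\sin(\arg\zeta)/\arg\zeta$, and this expression extends continuously to the positive real axis. So we can choose $\eta\in(0,\delta^2]$ such that $m'\le1+2\delta$ at all points $\mathrm i\eta+(1+\delta)a(\psi)$ with $0\le\psi\le\psi_0$.

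**Step 1: fixed small weights, in expectation.** Fix weights $0\le t_i\le1/(\delta M)$ with $\sum_it_i\le1$. For $0\le l\le N$, put
$$A_l=\Sigma^{-1}-\sum_{i\le l}t_i\xi_i\xi_i^\top,\qquad\zeta_l(\psi)=\mathrm i\eta+\Big(1+\delta-\sum_{i\le l}t_i\Big)a(\psi),$$
$$\Phi_l(\psi)=\Phi(A_l,\zeta_l(\psi)),\qquad\Phi_l^*=\max_{0\le\psi\le\psi_0}\Phi_l(\psi).$$
The choice of $\eta$ gives $\Phi_0^*\le\pi F((1+2\delta)u)$.

Let $R_l(\psi)=(A_{l-1}-\zeta_l(\psi))^{-1}$, and put
$$q_l=\xi_l^\top R_l\xi_l,\qquad b_l=b(A_l,\zeta_l),\qquad e_l=\max_{0\le\psi\le\psi_0}|q_l-\operatorname{tr}R_l|.$$
The matrix $R_l$ and its derivative in $\psi$ have norm $O(1)$ and are independent of $\xi_l$. Bound $e_l$ by the value at $0$ plus the integral of the absolute derivative, and use $\mathbb E|\xi^\top B\xi-\operatorname{tr}B|^2\le2\|B\|_{HS}^2$. This gives $\mathbb Ee_l=O(\sqrt M)$.

Also $|b_l-\operatorname{tr}R_l|\le2/\eta$, because the two resolvents differ by a matrix of rank at most one. By (9), Taylor's formula and $t_l^2M=O(t_l)$,
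$$\Phi_l(\psi)-\Phi_{l-1}(\psi)=\vartheta(1-t_lq_l)-t_l\operatorname{Im}(a(\psi)b_l)+O(t_l), \tag{15}$$
uniformly in $\psi$. Now let $\psi$ maximize $\Phi_l$. There are three cases.

- *Case $0<\psi<\psi_0$.* Lemma 4 gives $\vartheta(1-t_lb_l)\le t_l\operatorname{Im}(ab_l)$. Since $b_l$ is a real multiple of $D(\psi)+\mathrm i$, we also have $|1-t_lb_l|\ge(1+D(\psi_0)^2)^{-1/2}$.

- *Case $\psi=0$.* Here $a'(0)=\mathrm i$, so $\operatorname{Re}b_l\le0$. Then $\operatorname{Re}(1-t_lb_l)\ge1$, and both inequalities of the first case again hold.

- *Case $\psi=\psi_0$.* Here $\operatorname{Re}\zeta_l\le-\rho$ and $\operatorname{Im}\zeta_l<4$. Let $Y=\sum_it_i\|\xi_i\|^2$. At most $2Y/\rho$ eigenvalues of $A_l$ lie below $-\rho/2$, and each of the others contributes at most $8/\rho$. So $\Phi_l^*\le Z:=(2\pi Y+8M)/\rho$, and $\mathbb EZ\le\delta M/2$.

In the first two cases, (10) and (15) give $\Phi_l^*\le\Phi_{l-1}^*+Ct_l(1+e_l)$. By induction,
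$$\Phi_N^*\le\Phi_0^*+Z+C\sum_lt_l(1+e_l).$$
Hence
$$\mathbb E\,\Phi_N(0)\le\pi F((1+2\delta)u)+\delta M/2+O(\sqrt M).$$

**Step 2: concentration.** We argue as in Guionnet and Zeitouni (2000). Let $\Xi$ have columns $\xi_i$. Put $T=\operatorname{diag}(t_i)$, $\zeta=\zeta_N(0)$ and $S=\operatorname{Im}(A_N-\zeta)^{-1}$. The gradient of $\Phi_N(0)$ with respect to $\Xi$ is $2S\Xi T$. With $\alpha_j$ the eigenvalues of $A_N$,
$$\|S\Xi T\|_{HS}^2\le\frac{\operatorname{tr}\big(S^2(\Sigma^{-1}-A_N)\big)}{\delta M}\le\frac1{\delta M}\sum_j\frac{\kappa+|\alpha_j|}{|\alpha_j-\zeta|^2}=O(1).$$
By (G1), $\Phi_N(0)\le\pi F((1+2\delta)u)+\delta M$ with probability at least $1-e^{-cM^2}$.

By Sylvester's law of inertia, the number of eigenvalues of $W_t$ above $1$ equals the number of negative eigenvalues of $A_N$. Each of these contributes at least $\pi-\eta/\delta\ge\pi-\delta$ to $\Phi_N(0)$. So, with the same probability,
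$$W_t\text{ has at most }F((1+2\delta)u)+\delta M\text{ eigenvalues above }1. \tag{16}$$

**Step 3: all weights.** Let $k=\lceil4\kappa^2M/\delta^3\rceil$. At most $(N+1)^k=e^{O(M\log M)}$ weight vectors have all entries in $k^{-1}\mathbb Z$. So, with probability at least $1-M^{-2}$, (16) holds for all of them that satisfy $t_i\le1/(\delta M)$, and also $\|x_i\|^2\le2\kappa M$ for all $i$.

On this event we use Maurey's empirical method. Given $p$, draw $k$ vectors independently according to $p$, taking the zero vector with the remaining probability. The empirical weights $t$ satisfy
$$\mathbb E\|W_p-W_t\|_{HS}^2\le(2\kappa M)^2/k\le\delta^3M .$$
For some outcome, $W_p-W_t$ therefore has at most $\delta M$ eigenvalues above $\delta$. Deleting the weights $t_i>1/(\delta M)$ changes $W_t$ by a matrix of rank at most $\delta M$. Weyl's inequalities and (16) finish the proof. ∎

### C.2 Proof of Theorem 5

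**Construction.** Let $T(n)=\sum_{j>n}\sigma_j\asymp n^{-s}$ and $\chi(r)=\min\{1,(2-|r|)_+\}$. For $k\ge3$ and $1\le i\le N_k:=\lceil e^{(k+3)^2}\rceil$, take independent standard Gaussians $\xi_{k,i,j}$, $j\ge1$. Define sequences
$$G_{k,i}(j)=\sqrt{\sigma_j}\,\xi_{k,i,j},\qquad x_{k,i}(j)=\chi\big(\sqrt{\log j}-k\big)\,G_{k,i}(j).$$

Call $(k,i)$ *active at $n$* if $|k-\sqrt{\log n}|\le3$. There are $n^{1+o(1)}$ active pairs. For a fixed integer $R\ge2$, let $J=(n/R,Rn]\cap\mathbb N$. On $J$ we have $\sqrt{\log j}=\sqrt{\log n}+o(1)$. In particular, for large $n$, the vectors $x_{k,i}$ of inactive pairs vanish on $J$.

Almost surely, for every $R$ and every rational $\varepsilon\in(0,1)$, the following hold for all large $n$.

- **(a)** For all active pairs, $\sum_{j\in J'}G_{k,i}(j)^2\le(1+\varepsilon)\sum_{j\in J'}\sigma_j$, both for $J'=J$ and for $J'=(n,Rn]$.
- **(b)** For the integer $k$ nearest to $\sqrt{\log n}$, the empirical second moment matrix of the vectors $G_{k,i}|_J$ dominates $(1-\varepsilon)\operatorname{diag}(\sigma_j)_{j\in J}$.
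- **(c)** With $\lambda=n^{-1-s}$, the conclusion of Lemma 3 holds, with tolerance $\varepsilon/R$, for the active vectors $G_{k,i}|_J/((1-\varepsilon)\sqrt\lambda)$.

This follows from the Borel–Cantelli lemma. The failure probabilities are summable by (G3), by (G2) with $u=\sqrt n$ and $N_k/n\to\infty$, and by Lemma 3, respectively. Fix such an outcome.

**The kernel.** Apply (a) with $R=2$ at $n,2n,4n,\dots$ and add. This gives
$$\sup_{k,i}\sum_{j>n}x_{k,i}(j)^2\le(1+o(1))\,T(n). \tag{17}$$
Since $x_{k,i}(j)=0$ for $j\le e^{(k-2)^2}$, we get $\|x_{k,i}\|^2=O(e^{-s(k-2)^2})$.

Enumerate the vectors as $x_1,x_2,\dots$, a sequence tending to $0$ in $\ell_2$. Put
$$\Omega=\{0\}\cup\{1/l:l\ge1\},\qquad\phi(0)=0,\quad\phi(1/l)=x_l,\qquad K(\omega,\omega')=\langle\phi(\omega),\phi(\omega')\rangle .$$
This kernel is continuous and positive semidefinite. Its widths and eigenvalues can be computed from $\phi(\Omega)\subset\ell_2$. Only $r^{-2/s-o(1)}$ of the vectors can have norm above $r$ as $r\to0$, so $d_\varrho\le2/s$.

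**Widths.** By (17), $w_K(n)^2\le(1+o(1))T(n)$. For the $k$ in (b), $x_{k,i}$ and $G_{k,i}$ agree on $J$. The uniform measure on these $N_k$ points therefore gives
$$w_K(n)^2\ge v_K(n)^2\ge(1-\varepsilon)\sum_{n+n/R<j\le Rn}\sigma_j\ge\big(1-\varepsilon-O(R^{-1}+R^{-s})\big)T(n).$$
Thus $w_K(n)^2\sim T(n)$. It follows that the pair is regular and $d_K=d_\varrho=2/s$.

**Eigenvalues.** Let $\lambda=n^{-1-s}$. Split each vector as $x_{k,i}=x'+y+z$. Here $x'$ is its restriction to $j\le n/R$, the middle term is $y=\chi(\sqrt{\log n}-k)\,G_{k,i}|_J$, and $z$ is the remainder. By (a), (17) and the Lipschitz property of $\chi$,
$$\|z\|^2\le2T(Rn)+o(n^{-s})\le\varepsilon^3n\lambda$$
for large $n$, provided $R\ge1/\varepsilon$ is fixed large enough.

Let $\mu$ be any probability measure on $\Omega$. The map $f\mapsto\langle f,\phi(\cdot)\rangle$ from $\ell_2$ to $L_2(\mu)$ has singular values $\sqrt{\lambda_i(\mu)}$. It is the sum of three maps, corresponding to $x'$, $y$ and $z$.

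- The first has rank at most $\varepsilon n$.
- The second has at most $F\big(\frac{1+\varepsilon}{(1-\varepsilon)^2}\sigma/\lambda\big)+\varepsilon n$ singular values above $(1-\varepsilon)\sqrt\lambda$. This is (c), since the factors $\chi^2\le1$ can be absorbed into the weights.
- The third has squared Hilbert–Schmidt norm at most $\varepsilon^3n\lambda$. So it has at most $\varepsilon n$ singular values above $\varepsilon\sqrt\lambda$.

Weyl's inequalities for singular values give
$$n_K(\lambda)\le F\Big(\frac{1+\varepsilon}{(1-\varepsilon)^2}\,\frac\sigma\lambda\Big)+3\varepsilon\lambda^{-1/(1+s)} .$$
Here $\varepsilon$ is arbitrarily small, and consecutive values of $n^{-1-s}$ have ratio tending to $1$. Monotonicity of $n_K$ and $F$ now gives the claim for all small $\lambda$. ∎

### C.3 The values of $\gamma$

Let $f(\psi)$ be the logarithm of the expression maximized in the definition of $\gamma(d)$. Then $f(0+)=0$ and, with $\ell(\psi)=1/\psi-\cot\psi$,
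$$f'(\psi)=\ell(\psi)-\cot(\beta(\pi-\psi)).$$

If $d\le2$, then $\beta\le1/2$, and
$$f'(\psi)\le\ell(\psi)-\tan\frac\psi2=\frac1\psi-\frac1{\sin\psi}<0.$$
Hence $\gamma(d)=2/d$.

If $d=4$, then $\beta=2/3$. Put $r=\pi-\psi$. The function $\ell'(\psi)-r^{-2}=\sum_{k\ne0,1}(\psi-k\pi)^{-2}$ is convex on $[0,\pi]$, and equals $1/3-\pi^{-2}<0.24$ at both endpoints. Also
$$\frac{\beta}{\sin^2(\beta r)}\ge\frac1{\beta r^2}+\frac\beta3>\frac1{r^2}+0.27 .$$
So $f$ is concave. At $\psi=1.76$ we have $e^{f}=1.5798\ldots$ and $|f'|<10^{-3}$. The tangent line at this point gives $\gamma(4)\le0.79\,e^{0.002}<4/5$. ∎
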